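\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A sharp threshold for variable dimension sketching in least-squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sketched Levenberg-Marquardt method of Bellavia, Malaspina and Morini shrinks its random subspace when the relative residual of the full Gauss-Newton model is below a threshold $\theta$, and enlarges it otherwise. We determine how the rate of convergence depends on $\theta$. For Gaussian sketches and small regularization, the method needs $\mathcal O(1+\theta^4\kappa)$ iterations per digit of accuracy, where $\kappa$ is the condition number of the Gauss-Newton matrix. The bound is global for linear problems and local for zero-residual problems of constant rank, and no subspace embedding is assumed. The term $\theta^4\kappa$ is attained, with Gaussian and with 1-hashing matrices, on problems where the method stagnates although every second step passes the test. Hence the rate is independent of the conditioning exactly when $\theta$ is at most of the order of the inverse square root of the condition number of the Jacobian. We also show that a modification of the test, at no extra cost, removes this restriction.
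\end{abstract}

\section{Introduction}
This paper is concerned with random subspace methods for the least-squares problem
\begin{equation}\label{pb}
\min_{x\in\R^n} f(x)=\tfrac12\|F(x)\|^2,
\end{equation}
where $F:\R^n\to\R^m$ is continuously differentiable and its Jacobian $J$ has rank $r$ much smaller than $n$. Such methods minimize a model of $f$ on a random subspace of dimension $\ell_k$, and we are interested in rules that choose $\ell_k$ during the run.

Bellavia, Malaspina and Morini \cite{BMM} proposed a rule that moves $\ell_k$ in both directions. Their Sketched Levenberg-Marquardt (SLM) algorithm computes the relative residual $\theta_k^*$ of the step in the unsketched Gauss-Newton equations. After a successful step it reduces $\ell_k$ if $\theta_k^*\le\theta$, and increases $\ell_k$ otherwise. Their experiments show that $\theta$ matters: without the test the method can be very slow, and with a small $\theta$ the subspace can grow steadily. However, $\theta$ appears in neither of their convergence theorems. The global one, based on \cite{CFS}, gives $\mathcal O(\tau^{-2})$ iterations for a gradient of norm $\tau$, with or without the test. The local one assumes that each sketch embeds the range of $J^T$ with probability $1-\pi_M$, which forces $\ell_k\ge r$, and it covers $k$ iterations with probability $(1-\pi_M)^k$.

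We ask what the test itself guarantees, and how small $\theta$ has to be. Let $\lambda_1$ and $\lambda_r$ be the extreme nonzero eigenvalues of $J^TJ$, and let $\kappa=\lambda_1/\lambda_r=\kappa_2(J)^2$. For linear problems two simple arguments suggest different answers. On the one hand, while $\ell_k$ stays away from its bounds, about half of the iterations must pass the test, and each of these multiplies the norm of the gradient by at most $\theta$. This suggests that any $\theta<1$ will do. On the other hand, such an iteration is only known to multiply the optimality gap by at most $\theta^2\kappa$, which suggests taking $\theta<\kappa_2(J)^{-1}$.

The correct scale is $\theta\approx\kappa_2(J)^{-1/2}$. For Gaussian sketches, exact solution of the reduced problems and regularization parameter $\mu$, we prove that
\begin{equation}\label{intro}
\mathcal O\Big(\big(1+\theta^4\kappa+\mu/\lambda_r\big)\log(1/\tau)+\log(2\kappa)\log(2r)\Big)
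\end{equation}
iterations reduce the optimality gap by the factor $\tau$ with high probability. The sketching size may start at $1$ and need never reach $r$. We also prove that the term $\theta^4\kappa\log(1/\tau)$ is attained. In the worst case $\ell_k$ alternates between the two sides of a gap in the spectrum. The step with the smaller size inflates the gradient, and the next step passes the test by undoing the inflation. For fixed $\theta$, SLM can therefore depend on $\kappa$ as badly as steepest descent. Finally, if the residual is compared with the smallest gradient norm seen so far, the term $\theta^4\kappa$ disappears.

On linear problems, the unregularized iteration with fixed size is an instance of sketch-and-project \cite{GR}. Sharp rates for it, which depend on the tail of the spectrum, are due to Derezi\'nski and Rebrova \cite{DR}. Fuji, Poirion and Takeda \cite{FPT} study the local rate of a subspace Newton method of fixed size. Among adaptive methods, those in \cite{LP,LWP} sketch the observations, take full-dimensional steps, and double the size until it is adequate. The method in \cite{CST} enlarges the subspace according to the rank of the sketched Hessian. The method in \cite{HL} enriches a problem-dependent subspace until it captures a given fraction of the gradient, and its local rate assumes that the subspace errors vanish. These analyses rely on the sketch eventually becoming accurate, which a rule that also shrinks the subspace may prevent. We know of no earlier upper or lower bound that shows the effect of $\theta$. The inflation of the gradient is a form of the double descent peak of ridgeless regression \cite{HMRT}. Our main technical step bounds its height by the progress of the \emph{following} iteration.

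Section \ref{s2} recalls the algorithm. Section \ref{s3} proves \eqref{intro} for linear problems. Section \ref{s4} contains the lower bound and the modified test. Section \ref{s5} extends the upper bounds to nonlinear problems. The appendix lists the probabilistic results that we use and contains the longer proofs. We report no experiments and do not optimize constants.

\section{The step search algorithm and its size test}\label{s2}
Throughout, $\|\cdot\|$ is the 2-norm and $m_k(s)=\frac12\|F(x_k)+J(x_k)s\|^2$ is the Gauss-Newton model. We write
\[
G_k=\|\nabla f(x_k)\|,\qquad \theta_k^*=\|\nabla m_k(s_k)\|/G_k,\qquad \ell^+=\lceil \ell/\hg\rceil .
\]
Algorithm 2.1 is SLM \cite[Algorithms 2.1 and 4.1]{BMM} with exact inner solves, constant regularization and maximum steplength $1$. The rounding of the sizes is not specified in \cite{BMM}. We choose it so that $\lfloor\hg\ell^+\rfloor=\ell$.

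\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1. SLM: $k$-th iteration}\\[3pt]
Given $c,\gamma,\hg\in(0,1)$, $\theta,\mu>0$ and integers $1\le\ell_{\min}<\ell_{\max}\le n$.\\
Given $x_k\in\R^n$, $t_k\in(0,1]$ and an integer $\ell_k\in[\ell_{\min},\ell_{\max}]$.
\begin{description}
\item[Step 1.] Draw $M_k\in\R^{\ell_k\times n}$. Let $\widehat s_k$ minimize $m_k(M_k^T\widehat s)+\frac\mu2\|\widehat s\|^2$, and set $s_k=M_k^T\widehat s_k$.
\item[Step 2.] If $f(x_k+t_ks_k)<f(x_k)+ct_ks_k^T\nabla f(x_k)$ (successful iteration), set $x_{k+1}=x_k+t_ks_k$ and $t_{k+1}=\min\{1,t_k/\gamma\}$. Otherwise set $x_{k+1}=x_k$ and $t_{k+1}=\gamma t_k$.
\item[Step 3.] If the iteration is successful and
\begin{equation}\label{test}
\theta_k^*\le\theta,
\end{equation}
set $\ell_{k+1}=\max\{\ell_{\min},\lfloor\hg\ell_k\rfloor\}$. Otherwise set $\ell_{k+1}=\min\{\ell_{\max},\ell_k^+\}$.
\end{description}}}
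\end{center}

We say that an iteration \emph{passes} if the test in Step 3 holds, and that it \emph{fails} otherwise. If $G_k=0$, the algorithm stops and the sequence of iterates is continued as a constant. The $\sigma$-algebra generated by $M_0,\dots,M_{k-1}$ is $\mathcal F_{k-1}$. The letter $C$ denotes positive constants that depend only on $\hg$ and may change from one occurrence to the next.

\begin{assumption}\label{ass}
The parameters satisfy $c<1/2$, $\theta\le1/2$, $t_0=1$ and $\hg\ell_{\max}\ge2r$. Given $\mathcal F_{k-1}$, the entries of $M_k$ are independent $\mathcal N(0,1/\ell_k)$ variables.
\end{assumption}

With the choice $\ell_{\max}=n$ of \cite{BMM}, the condition on $\ell_{\max}$ reads $r\le\hg n/2$.

It is convenient to describe one step in the singular basis of the Jacobian. Let $J(x_k)=UH^{1/2}V^T$ be a thin singular value decomposition, with $H=\diag(\lambda_1,\dots,\lambda_r)$ and $\lambda_1\ge\dots\ge\lambda_r>0$. Dropping the index $k$, set
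\[
S=\sqrt\ell\,V^TM^T,\qquad \nu=\mu\ell,\qquad w=\widehat s/\sqrt\ell,\qquad u=U^TF(x),\qquad g=H^{1/2}u .
\]
Under Assumption \ref{ass}, $S\in\R^{r\times\ell}$ is a standard Gaussian matrix. We denote its rows by $z_i^T$ and let
\[
A=\nu I+\sum_{i=1}^r\lambda_iz_iz_i^T,\qquad P=H^{1/2}SA^{-1}S^TH^{1/2},
\]
so that $0\preceq P\prec I$. The optimality condition in Step 1 is $Aw=-S^Tg$. Hence the vectors $u'=U^T(F(x)+J(x)s)$ and $g'=H^{1/2}u'$ satisfy
\begin{equation}\label{step}
u'=(I-P)u,\qquad g'=g+HSw,\qquad S^Tg'=-\nu w,\qquad \theta^*=\|g'\|/\|g\| .
\end{equation}

\begin{lemma}\label{basic}
The step satisfies $\mu\|\widehat s_k\|^2\le-s_k^T\nabla f(x_k)\le\|F(x_k)\|^2$ and $m_k(s_k)\le f(x_k)+\frac12s_k^T\nabla f(x_k)$. If $\theta_k^*\le1/2$, then $\|u'\|^2\le(1-\frac1{4\kappa})\|u\|^2$.
\end{lemma}
\begin{proof}
The first two claims follow from $-s_k^T\nabla f(x_k)=u^TPu=\|J(x_k)s_k\|^2+\mu\|\widehat s_k\|^2$. If $\theta_k^*\le1/2$, then $\|g-g'\|\ge\|g\|/2$. Since $2P-P^2\succeq P^2$, we get
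\[
\|u\|^2-\|u'\|^2\ge\|Pu\|^2\ge\|g-g'\|^2/\lambda_1\ge\|u\|^2/(4\kappa).\qedhere
\]
\end{proof}

\section{Theoretical analysis}\label{s3}
In this section and the next, $F$ is affine, $f_*=\min f$, and $\Delta_k=f(x_k)-f_*$ with $\Delta_0>0$. Thus $\Delta_k=\frac12\|u\|^2$ and $2\lambda_r\Delta_k\le G_k^2\le2\lambda_1\Delta_k$. By Lemma \ref{basic}, every nonzero step is accepted. So, almost surely, all iterations are successful with $t_k=1$, and $G_{k+1}=\theta_k^*G_k$.

Let $T_p=\sum_{p<i\le r}\lambda_i$. The analysis rests on the quantities
\[
y(\ell)=\max_{p=0,\dots,\ell-1}\frac{(\ell-p)\lambda_r}{T_p+\mu\ell},\qquad
K(\ell)=\begin{cases}1+\kappa\,y(\ell^+)&\text{if }\ell<2r,\\ 1&\text{if }\ell\ge2r.\end{cases}
\]
Taking $p=r$ and using $\log(1+y)\ge y/(1+y)$, we find
\begin{equation}\label{high}
\log(1+y(\ell))\ge(1+2\mu/\lambda_r)^{-1}\qquad\text{for }\ell\ge2r .
\end{equation}
The first lemma shows that $y(\ell)$ measures the progress of a step of size $\ell$. It is a variant of the bounds in \cite[\S3.1]{DR} that allows regularization and all sizes.

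\begin{lemma}\label{progress}
For every $\ell\ge1$ and every fixed $u$, we have $\E\|u'\|^2\le(1+y(\ell))^{-1/\pi}\|u\|^2$.
\end{lemma}
\begin{proof} See Appendix \ref{a3}.\end{proof}

The second lemma is the key estimate. A step of size $\ell$ is unlikely to inflate the gradient by a large factor $\alpha$, unless a step of size $\ell^+$ makes progress of order at least $\alpha^4/\kappa$.

\begin{lemma}\label{peak}
For every $\ell\ge1$, every fixed $g\ne0$ and every $t\ge1$,
\[
\P\big((\theta^*)^4>tK(\ell)\big)\le Ct^{-1/8}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{a3}.\end{proof}

Consequently there is $C_0>0$, depending only on $\hg$, such that
\begin{equation}\label{xi}
\xi=32\max\{1,(\theta^*)^4/K(\ell)\}\qquad\text{satisfies}\qquad \E\,\xi^{1/16}\le e^{C_0/16}.
\end{equation}

The next two lemmas are deterministic and do not use the linearity of $F$. Their constants, like the factor $32$ in \eqref{xi}, leave room for the perturbations in Section \ref{s5}.

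\begin{lemma}\label{count}
Let $\hg\ell_{\max}\ge2r$ and suppose that iterations $0,\dots,N-1$ are successful. Among them, let $n_1$ pass, $n_2$ fail with $\ell_k<2r$, and $n_3$ fail with $\ell_k\ge2r$. Then, whatever test is used in Step 3,
\[
n_2\le n_1+j_0,\qquad j_0=1+\log(2r)/\log(1/\hg).
\]
\end{lemma}
\begin{proof}
Let $q_0=1$ and $q_{i+1}=q_i^+$. The first index $i_0$ with $q_{i_0}\ge2r$ is at most $j_0$. Define the level of $\ell$ as the largest $i\le i_0$ with $q_i\le\ell$. A pass lowers the level by at most one, because $\lfloor\hg q_{i+1}\rfloor=q_i$. A failure with $\ell_k<2r$ gives $\ell_{k+1}=\ell_k^+$ and raises the level by at least one. The other failures do not lower it. Hence $n_2-n_1\le i_0$.
\end{proof}

\begin{lemma}\label{path}
Let $\hg\ell_{\max}\ge2r$ and $a\ge0$. Suppose that iterations $0,\dots,N$ are successful and $\Delta_{N+1}>0$, and set
\[
E=\log(\Delta_0/\Delta_{N+1}),\qquad Y=\sum_{k=0}^N\log(1+y(\ell_k)),\qquad D=1+\theta^4\kappa+\mu/\lambda_r .
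\]
Suppose that there are numbers $\xi_k\ge1$ such that, for $k\le N$,
\begin{enumerate}
\item[(a)] $\lambda_r\Delta_k\le G_k^2\le4\lambda_1\Delta_k$;
\item[(b)] if iteration $k$ passes, then $G_{k+1}\le2\theta G_k$ and $\Delta_{k+1}\le(1-\frac1{8\kappa})\Delta_k$;
\item[(c)] if iteration $k$ fails, then $G_{k+1}^4\le\xi_kK(\ell_k)G_k^4$;
\item[(d)] $\sum_{j<N}\log\xi_j\le C_0N+16a$ and $Y\le4(E+a)$.
\end{enumerate}
Then $N+1\le CD(E+a)+C\log(2\kappa)\log(2r)$.
\end{lemma}
\begin{proof}
Let $\omega_0=e^{-2(C_0+1)}$, $\omega=\min\{\omega_0,16\theta^4+1/\kappa\}$ and $\rho_k=4\log(G_{k+1}/G_k)$. We bound $\rho_k$, $k<N$, in the three cases of Lemma \ref{count}.

If iteration $k$ passes, then (b) gives $\log(\Delta_k/\Delta_{k+1})\ge1/(8\kappa)$ and
\[
\rho_k\le\log(16\theta^4)\le\log\omega+16\theta^4/\omega_0\le\log\omega+CD\log(\Delta_k/\Delta_{k+1}).
\]
Suppose that it fails with $\ell_k<2r$, so that $\ell_{k+1}=\ell_k^+$. Since $\omega\kappa\le16D$, Bernoulli's inequality gives $\omega(1+\kappa y)\le\omega_0(1+y)^{16D/\omega_0}$ for all $y\ge0$. By (c),
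\[
\rho_k\le\log\xi_k+\log\omega_0-\log\omega+CD\log(1+y(\ell_{k+1})).
\]
If it fails with $\ell_k\ge2r$, then (c) and \eqref{high} give
\[
\rho_k\le\log\xi_k\le\log\xi_k+\log\omega_0+CD\log(1+y(\ell_k)).
\]
We add these inequalities. Since $\Delta_k$ is decreasing, (d) yields
\[
\sum_{k<N}\rho_k\le(n_1-n_2)\log\omega+(n_2+n_3)\log\omega_0+C_0N+CD(E+a).
\]
By Lemma \ref{count}, $n_1-n_2+j_0\ge0$ and $n_1+n_3+j_0\ge N/2$. So the sum of the first two terms on the right is at most
\[
j_0\log(1/\omega)+(n_1+n_3+j_0)\log\omega_0\le j_0\log(\kappa/\omega_0)-(C_0+1)N .
\]
By (a), the left-hand side is $4\log(G_N/G_0)\ge-2E-2\log(4\kappa)$. Rearranging gives the claim.
\end{proof}

The complexity bound \eqref{intro} now follows.

\begin{theorem}\label{upper}
Let $F$ be affine, let Assumption \ref{ass} hold and let $\delta\in(0,1)$. For any $x_0$ and $\ell_0$, with probability at least $1-\delta$,
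\begin{equation}\label{rate}
\Delta_k\le\frac3\delta\exp\Big(-\frac{k-k_0}{CD}\Big)\Delta_0\qquad\text{for all }k\ge0,
\end{equation}
where $D=1+\theta^4\kappa+\mu/\lambda_r$ and $k_0=C\log(2\kappa)\log(2r)$.
\end{theorem}
\begin{proof}
Let $\xi_k$ be the variable \eqref{xi} at iteration $k$. Conditions (a) and (c) of Lemma \ref{path} are immediate, and (b) follows from Lemma \ref{basic}. By \eqref{xi} and Lemma \ref{progress}, the sequences
\[
\prod_{k<N}\big(e^{-C_0}\xi_k\big)^{1/16}\qquad\text{and}\qquad\frac{\Delta_N}{\Delta_0}\prod_{k<N}(1+y(\ell_k))^{1/4},\qquad N\ge0,
\]
are nonnegative supermartingales starting at $1$. By Ville's inequality, both stay below $3/\delta$ with probability at least $1-2\delta/3$. On this event (d) holds for every $N$ with $a=\log(3/\delta)$. Lemma \ref{path} with $N=k-1$ then gives \eqref{rate}.
\end{proof}

The term $\mu/\lambda_r$ is not caused by sketching, since the unsketched Levenberg-Marquardt method contracts the slowest component of the error by the factor $\mu/(\mu+\lambda_r)$. The price of the variable dimension strategy is the term $\theta^4\kappa$.

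\section{Choosing the threshold $\theta$}\label{s4}
We first show that this price must be paid, however small $\mu$ is. The result also covers the 1-hashing matrices used in the experiments of \cite{BMM}, whose columns are independent and uniformly distributed on $\{\pm e_1,\dots,\pm e_{\ell}\}$.

\begin{theorem}\label{lower}
There is a constant $C$, depending only on $\hg$, with the following property. Let $c<1/2$, $\theta\le1/2$, $t_0=1$, $\lambda\ge\mu$, $N\ge1$ and $\delta\in(0,1)$, and suppose that
\[
\theta^4\kappa\ge C,\qquad \ell_0\ge C\theta^{-4}\log(2N/\delta),\qquad \hg\ell_{\max}\ge14\ell_0^+ .
\]
For every $n\ge\ell_{\max}$ there are a point $x_0$ and a matrix $J\in\R^{r\times n}$ of rank $r\le7\ell_0^+$, with $\lambda_r=\lambda$ and $\lambda_1=\kappa\lambda$, such that the following holds. If SLM with Gaussian sketches is applied to $F(x)=Jx$, then with probability at least $1-\delta$, for all $k\le N$,
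\begin{enumerate}
\item[(i)] $\ell_k=\ell_0$ and $\theta_k^*>1$ if $k$ is even, while $\ell_k=\ell_0^+$ and $\theta_k^*<\theta$ if $k$ is odd;
\item[(ii)] $\Delta_k\ge e^{-Ck/(\theta^4\kappa)}\Delta_0>0$ and $G_k\ge e^{-Ck/(\theta^4\kappa)}G_0$.
\end{enumerate}
The same is true for 1-hashing matrices if $n$ is large enough.
\end{theorem}
\begin{proof} See Appendix \ref{a4}.\end{proof}

The Gaussian instances satisfy Assumption \ref{ass}. Thus, for $\mu\le\lambda_r$ and $\theta^4\kappa\ge C$, Theorems \ref{upper} and \ref{lower} show that the worst-case number of iterations per digit is of exact order $\theta^4\kappa$. A choice $\theta=\theta(\kappa)$ gives a worst-case rate independent of $\kappa$ if and only if
\[
\theta=\mathcal O(\kappa^{-1/4})=\mathcal O\big(\kappa_2(J)^{-1/2}\big).
\]

Since $\kappa$ is seldom known, it is preferable to change the test. In Theorem \ref{lower}, the odd iterations pass only because the denominator of $\theta_k^*$ has just been inflated. We therefore use a familiar safeguard and compare with the best value so far.

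\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 4.1. Revised Step 3 of Algorithm 2.1}\\[3pt]
Let $R_k=\min_{j\le k}G_j$. If the iteration is successful and
\begin{equation}\label{test2}
\|\nabla m_k(s_k)\|\le\theta R_k,
\end{equation}
set $\ell_{k+1}=\max\{\ell_{\min},\lfloor\hg\ell_k\rfloor\}$. Otherwise set $\ell_{k+1}=\min\{\ell_{\max},\ell_k^+\}$.}}
\end{center}

A stricter test would be of little use if it drove $\ell_k$ to $\ell_{\max}$. The next lemma shows that, for small $\mu$, subspace embeddings still pass.

\begin{lemma}\label{embed}
Let $F$ be affine and $\varepsilon\in(0,1)$. If $\|M_kJ^Tz\|^2\ge(1-\varepsilon)\|J^Tz\|^2$ for all $z$, and $\mu\le(1-\varepsilon)\theta\lambda_r$, then \eqref{test2} holds.
\end{lemma}
\begin{proof}
We have $SS^T\succeq(1-\varepsilon)\ell I$, and \eqref{step} gives $(\nu H^{-1}+SS^T)g'=\nu H^{-1}g$. Hence $\|g'\|\le\theta\lambda_r\|H^{-1}g\|$. For $j\le k$ we have $\lambda_r^2\|H^{-1}g\|^2\le2\lambda_r\Delta_k\le2\lambda_r\Delta_j\le G_j^2$.
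\end{proof}

For instance, let Assumption \ref{ass} hold with $\mu\le\theta\lambda_r/49$ and $\ell_0\le2r$. By \eqref{wide} below, the sizes then stay at most $(2r)^+$ during $N$ iterations with probability at least $1-Ne^{-r/64}$.

\begin{theorem}\label{record}
Under the hypotheses of Theorem \ref{upper}, let Step 3 be replaced by Algorithm 4.1. Then \eqref{rate} holds with probability at least $1-\delta$, with $D=1+\mu/\lambda_r$ and $k_0=C\log(2\kappa r)$.
\end{theorem}
\begin{proof}
We use the notation of Lemmas \ref{count} and \ref{path}, with $a=\log(3/\delta)$. As in Theorem \ref{upper}, $Y\le4(E+a)$ for all $N$ with probability at least $1-\delta/3$. An iteration that passes satisfies
\begin{equation}\label{rec}
G_{k+1}\le\tfrac34R_k .
\end{equation}
Together with (a), this gives $\lambda_r\Delta_{N+1}\le R_N^2\le(3/4)^{2n_1}4\lambda_1\Delta_0$, and so $n_1\le C(E+\log(4\kappa))$. By \eqref{high}, $n_3\le(1+2\mu/\lambda_r)Y$. By Lemma \ref{count}, $N\le2n_1+n_3+j_0$, and the claim follows.
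\end{proof}

\section{Local analysis for nonlinear problems}\label{s5}
We return to the general problem \eqref{pb}. The algorithm is unchanged, and in particular the Armijo condition is kept.

\begin{assumption}\label{loc}
The point $x^*$ satisfies $F(x^*)=0$. In a neighborhood of $x^*$, the Jacobian is Lipschitz continuous and has constant rank $r\ge1$.
\end{assumption}

In this section $\Delta_k=f(x_k)$, and $\lambda_i$, $\kappa$, $y$ and $K$ refer to $J(x^*)$.

\begin{theorem}\label{local}
Let Assumptions \ref{ass} and \ref{loc} hold and let $\delta\in(0,1)$. There is $\varsigma>0$ such that, if $\|x_0-x^*\|\le\varsigma$, then with probability at least $1-\delta$ all iterations of SLM are successful, $x_k$ converges to a zero of $F$, and \eqref{rate} holds with $D$ and $k_0$ as in Theorem \ref{upper}. With Algorithm 4.1, the same is true with $D$ and $k_0$ as in Theorem \ref{record}.
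\end{theorem}
\begin{proof}
By the constant rank theorem, $F$ maps a neighborhood of $x^*$ into an $r$-dimensional $C^1$ manifold through $0$, whose tangent space at $F(x)$ is the range of $J(x)$. Hence the component of $F(x)$ orthogonal to this range is $o(\|F(x)\|)$ as $x\to x^*$. It follows that
\[
m_k(s_k)/f(x_k)\le\|u'\|^2/\|u\|^2+o(1)\qquad\text{as }x_k\to x^*,
\]
uniformly in $M_k$. The eigenvalues of $J(x)^TJ(x)$ are continuous, there are finitely many sizes, and $1/\pi>1/4$. By Lemmas \ref{basic} and \ref{progress}, we can therefore fix $\epsilon>0$ and a closed ball $\mathcal B$ centered at $x^*$ such that the following holds whenever $x_k\in\mathcal B$ and $F(x_k)\neq0$. First, condition (a) of Lemma \ref{path} is satisfied. Second, $\psi_k=m_k(s_k)/f(x_k)+\epsilon$ satisfies
\begin{equation}\label{psi}
\E[\psi_k\,|\,\mathcal F_{k-1}]\le(1+y(\ell_k))^{-1/4},\qquad \psi_k\le1-\tfrac1{8\kappa}\ \text{ if }\theta_k^*\le\theta .
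\end{equation}
Third, the function $K$ computed from $J(x_k)$ is at most twice that computed from $J(x^*)$. So the variable $\xi_k$ in \eqref{xi}, computed from $J(x_k)$, satisfies
\begin{equation}\label{xi2}
(2\theta_k^*)^4\le\xi_kK(\ell_k).
\end{equation}

Next we bound the linearization errors. Let $\chi_k=(1+\|M_k\|^2)\|F(x_k)\|$. By Lemma \ref{basic},
\[
\mu\|s_k\|^2\le\|M_k\|^2|s_k^T\nabla f(x_k)|\le\chi_k\|F(x_k)\|\le\chi_k^2 ,
\]
and $\|F(x_k)+J(x_k)s_k\|\le\|F(x_k)\|$. Suppose that $x_k,x_k+s_k\in\mathcal B$ and $\chi_k\le1$. Then $F(x_k+s_k)-F(x_k)-J(x_k)s_k=\mathcal O(\|s_k\|^2)$ and $J(x_k+s_k)-J(x_k)=\mathcal O(\|s_k\|)$. Hence
\[
|f(x_k+s_k)-m_k(s_k)|\le L\chi_k|s_k^T\nabla f(x_k)|,\qquad
\|\nabla f(x_k+s_k)-\nabla m_k(s_k)\|\le L\chi_k\|F(x_k)\|,
\]
where $L$ depends only on $F$, $\mathcal B$ and $\mu$.

Call iteration $k$ \emph{regular} if $x_k,x_k+s_k\in\mathcal B$ and $\chi_k\le\bar\chi$. By the last display, Lemma \ref{basic} and (a), we can fix $\bar\chi\in(0,1]$ so small that the following holds almost surely. If iterations $0,\dots,k$ are regular, then they are successful with unit steplength, and
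\[
\Delta_{k+1}\le\psi_k\Delta_k,\qquad G_{k+1}\le\|\nabla m_k(s_k)\|+\tfrac\theta2R_k .
\]
Here we used $c<1/2$ and $\lambda_rf(x_k)\le R_k^2$. In view of \eqref{psi} and \eqref{xi2}, conditions (b) and (c) then hold for the test \eqref{test}, and \eqref{rec} holds for the test \eqref{test2}.

Now consider the products over $k<N$ of $(e^{-C_0}\xi_k)^{1/16}$ and of $\psi_k(1+y(\ell_k))^{1/4}$, where a factor is replaced by $1$ if $x_k\notin\mathcal B$ or $F(x_k)=0$. Both are nonnegative supermartingales. Moreover $\E\|M_k\|^2\le\E\|M_k\|_F^2=n$. By the inequalities of Ville and Markov, with probability at least $1-\delta$ both products stay below $3/\delta$ and
\[
1+\|M_k\|^2\le6(n+1)(k+1)^2/\delta\qquad\text{for all }k .
\]
We show by induction that all iterations are regular on this event. Suppose that those before $k$ are. Then (d) holds for all $N<k$ with $a=\log(3/\delta)$. So Lemma \ref{path}, or the proof of Theorem \ref{record}, gives \eqref{rate} for $\Delta_0,\dots,\Delta_k$. This geometric decay implies $\sum_{j\le k}\chi_j\le L'\|F(x_0)\|$, with $L'$ independent of $k$ and $x_0$. Thus
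\[
\chi_k\le L'\|F(x_0)\|,\qquad \|x_k+s_k-x^*\|\le\varsigma+L'\|F(x_0)\|/\sqrt\mu ,
\]
and iteration $k$ is regular if $\varsigma$ is small enough, independently of $k$. Finally $\sum_k\|s_k\|<\infty$, so $x_k$ converges, and its limit is a zero of $F$ by \eqref{rate}.
\end{proof}

The radius $\varsigma$ depends on the problem, including $n$, on the parameters and on $\delta$, whereas the rate does not depend on $n$. Unlike the local result of \cite{BMM}, Theorem \ref{local} covers the whole sequence with probability close to one and allows $\ell_k<r$. It does not treat inexact inner solves, vanishing regularization or nonzero residuals, which are allowed in \cite{BMM}. Our upper bounds are proved for Gaussian sketches only.

\appendix
\section{Appendix}
\subsection{Probabilistic tools}\label{a1}
Let $Z\in\R^{p\times q}$, $p\ge q$, be a standard Gaussian matrix.
\begin{enumerate}
\item[(P1)] For $t\ge0$, each of the inequalities $\sigma_{\min}(Z)\ge\sqrt p-\sqrt q-t$ and $\|Z\|\le\sqrt p+\sqrt q+t$ fails with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. In particular, $\P(\chi_d^2\notin[d/2,2d])\le Ce^{-d/C}$.
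\item[(P2)] If $h\ne0$ is independent of $Z$, then $\|h\|^2/h^T(Z^TZ)^{-1}h$ has the $\chi^2_{p-q+1}$ distribution \cite[Theorem 3.2.12]{Mu}.
\item[(P3)] If $z$ is a standard Gaussian vector and $\Phi$ is a smooth vector field with bounded derivatives, then $\E\,z^T\Phi(z)=\E\operatorname{div}\Phi(z)$ \cite{St}.
\end{enumerate}
Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches the level $t$ with probability at most $1/t$. By (P1) with $t=\sqrt\ell/8$,
\begin{equation}\label{wide}
\P\big(SS^T\succeq(\ell/49)I\big)\ge1-e^{-\ell/128}\qquad\text{for }\ell\ge2r .
\end{equation}

\subsection{Proofs from Section \ref{s3}}\label{a3}
We write $A_i$ for the matrix $A$ without the term $\lambda_iz_iz_i^T$, and $A_{ij}$ for $A$ without the terms $i$ and $j$. Changing the signs of some rows of $S$ preserves its distribution, leaves $A$, $A_i$ and $A_{ij}$ unchanged, and conjugates $P$ by a diagonal sign matrix. We call this sign symmetry.

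\begin{proof}[Proof of Lemma \ref{progress}]
We have $\|u'\|^2\le u^T(I-P)u$, and $\E P$ is diagonal by sign symmetry. So it suffices to bound the mean of $1-P_{ii}=(1+\lambda_iz_i^TA_i^{-1}z_i)^{-1}$.

Let $p$ attain the maximum in $y=y(\ell)$, and let $d=\ell-p$. Let $Q$ be an orthogonal projector of rank $d$ that is a function of the vectors $z_j$, $j\le p$, $j\ne i$, and annihilates them. Put $v=Qz_i/\|Qz_i\|$. By the Cauchy-Schwarz inequality, $z_i^TA_i^{-1}z_i\ge\|Qz_i\|^2/v^TA_iv$. Given $z_i$ and $z_j$, $j\le p$, the mean of $v^TA_iv$ is at most $T_p+\nu$. Jensen's inequality, applied first to $v^TA_iv$ and then to the average $\chi_d^2/d$, gives
\[
\E(1-P_{ii})\le\E\frac1{1+y\chi_d^2/d}\le\E\frac1{1+y\chi_1^2}=\int_0^\infty e^{-t}(1+2ty)^{-1/2}\,dt .
\]
The function $(1+2ty)^{-1/2}$ is concave in the variable $t^{-1/2}$, and $\int_0^\infty e^{-t}t^{-1/2}dt=\sqrt\pi$. So the integral is at most $(1+2y/\pi)^{-1/2}\le(1+y)^{-1/\pi}$.
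\end{proof}

Lemma \ref{peak} combines two estimates. The first is independent of the spectrum.

\begin{lemma}\label{univ}
For every fixed $g\neq0$ and $t>0$, we have $\P(\theta^*>t)\le8\sqrt\ell/t$.
\end{lemma}
\begin{proof}
Let $\|g\|=1$. The vector $S^Tg$ is independent of $(I-gg^T)S$, and $g'$ does not change when $S$ is multiplied on the right by an orthogonal matrix. We may therefore assume that $S=(\bar s\ \ \bar S)$ with $\bar s=\alpha g+z$. Here $\alpha\ge0$ and $\alpha^2\sim\chi_\ell^2$, the vector $z$ and the columns of $\bar S$ are standard Gaussian in $g^\perp$, and all of these are independent. Then $S^Tg=\alpha e_1$, and block elimination in $A$ gives
\[
g-g'=\frac{\alpha W\bar s}{\nu+\bar s^TW\bar s},\qquad W=H-H\bar S(\bar S^TH\bar S+\nu I)^{-1}\bar S^TH\succ0 .
\]
Let $v$ be a unit eigenvector for the largest eigenvalue of $W$, chosen as a function of $\bar S$. Since $\|W\bar s\|^2\le\|W\|\,\bar s^TW\bar s$ and $\bar s^TW\bar s\ge\|W\|(v^T\bar s)^2$, we obtain
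\[
\|g-g'\|\le|v^Tg+v^Tz/\alpha|^{-1}.
\]
We may assume $t\ge8$. Then $\theta^*>t$ implies that $v^Tz/\alpha$ lies within $2/t$ of $-v^Tg$. Given $\alpha$ and $\bar S$, this variable is centered normal with variance $(1-(v^Tg)^2)/\alpha^2$. If $(v^Tg)^2\le1/2$, its density is at most $\alpha$. Otherwise the interval lies in $\{|x|\ge0.45\}$, where any centered normal density is at most $1/(\sqrt{2\pi e}\,|x|)\le1$. Hence $\P(\theta^*>t)\le4\,\E(1+\alpha)/t\le8\sqrt\ell/t$.
\end{proof}

The second estimate is the source of the exponent $4$. Leaving out rows, and bounding $A$ from below by the tail of the spectrum, are techniques from the analysis of benign overfitting \cite{BLLT}.

\begin{lemma}\label{moment}
Let $b>0$ and let $\mathcal E$ be the event that $\|A_{ij}^{-1}\|\le b$ for all $i\ne j$. For every fixed $g\ne0$,
\[
\E\big[(\theta^*)^2\one_{\mathcal E}\big]\le1+2\lambda_1b+2\sqrt{\lambda_1b\ell}.
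\]
\end{lemma}
\begin{proof}
We have $g'=\Pi g$ with $\Pi=I-HSA^{-1}S^T=H^{1/2}(I-P)H^{-1/2}$. By sign symmetry $\E[\Pi^T\Pi\one_{\mathcal E}]$ is diagonal, so we may take $g=e_i$. Since $\Pi_{ii}=1-P_{ii}\in[0,1]$ and $A^{-1}z_i=(1-P_{ii})A_i^{-1}z_i$,
\[
\|\Pi e_i\|^2\le1+\sum_{j\ne i}\lambda_j^2(z_j^TA_i^{-1}z_i)^2 .
\]
Let $\mathcal E_i\supseteq\mathcal E$ be the event that $\|A_{ij}^{-1}\|\le b$ for this $i$ and all $j\neq i$. It does not involve $z_i$. Integrating over $z_i$ gives
\[
\E\big[\|\Pi e_i\|^2\one_{\mathcal E}\big]\le1+\E\Big[\one_{\mathcal E_i}\sum_{j\ne i}X_j\Big],\qquad X_j=\lambda_j^2z_j^TA_i^{-2}z_j .
\]
Let $\tau=2b+\sqrt{b\ell/\lambda_1}$. Since $\sum_jX_j\le\lambda_1\tr A_i^{-1}$, the event $\{\tr A_i^{-1}\le\tau\}$ contributes at most $\lambda_1\tau$ to the last mean.

For each $j\ne i$, the rest of $\mathcal E_i$ is contained in $\mathcal E_{ij}=\{\|A_{ij}^{-1}\|\le b,\ \tr A_{ij}^{-1}>\tau\}$, an event that does not involve $z_j$. Put $B=\lambda_jA_{ij}^{-1}$ and $q=z_j^TBz_j$. By the Sherman-Morrison formula,
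\[
X_j=\frac{\|Bz_j\|^2}{(1+q)^2},\qquad \pi_j:=\lambda_jz_j^TA_i^{-1}z_j=\frac q{1+q}.
\]
Let $\varphi(q)=q/(1+q)^2$, so that $\varphi(q)\ge X_j/\|B\|$ and $\varphi'(q)\ge-(1+q)^{-2}$. We apply (P3) to $\Phi(z_j)=\varphi(q)Bz_j$ and write $\E_j$ for the mean over $z_j$. On $\mathcal E_{ij}$ this gives
\[
\E_j\pi_j^2=\E_j\big[\varphi(q)\tr B+2\varphi'(q)\|Bz_j\|^2\big]\ge(\tau/b-2)\,\E_jX_j .
\]
Since $\sum_j\pi_j^2\le\sum_j\pi_j\le\ell$, the rest of $\mathcal E_i$ contributes at most $\ell/(\tau/b-2)=\sqrt{\lambda_1b\ell}$. Adding the two contributions gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{peak}]
Write $K=K(\ell)$ and fix a large constant $\bar\ell$ depending only on $\hg$. By Lemma \ref{univ}, the probability is at most $8\sqrt\ell\,(tK)^{-1/4}$. This is enough if $K\ge\ell^2$ or $\ell\le\bar\ell\,t^{1/4}$. So we assume $K<\ell^2$ and $\ell>\bar\ell\,t^{1/4}$, and it suffices to prove the bound $C(t^{-1/2}+\ell^{-1})$.

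Suppose first that $\ell\ge2r$. By \eqref{step}, $\|S^Tg'\|=\nu\|A^{-1}S^Tg\|\le\|S^Tg\|$. On the event in \eqref{wide} we thus have $(\theta^*)^2\le49\|S^Tg\|^2/(\ell\|g\|^2)$. The right-hand side has mean $49$, and Markov's inequality gives the bound.

Now let $\ell<2r$ and $p=\lfloor(\ell+\ell^+)/2\rfloor$. Since $\ell>\bar\ell$, we have $p-2\ge(1+1/C)\ell$, $\ell^+-p\ge\ell/C$ and $\ell^+\le C\ell$. For each integer $1\le h\le r/p$, consider the block of rows $z_{(h-1)p+1},\dots,z_{hp}$. Call it good if any $p-2$ of its rows satisfy $\sum z_jz_j^T\succeq(\ell/C)I$. By (P1), a block fails to be good with probability at most $p^2e^{-\ell/C}\le C/\ell$. Applying Markov's inequality to the sum of $\lambda_{hp}$ over such blocks, we find that with probability at least $1-C/\ell$,
\[
\sum_{h\text{ good}}\lambda_{hp}\ge\frac12\sum_h\lambda_{hp}\ge\frac{T_p}{2p}.
\]
If $p>r$, all three terms are zero. On this event, for all $i\ne j$,
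\[
\lambda_{\min}(A_{ij})\ge\mu\ell+\frac{\ell T_p}{Cp}\ge\frac{T_p+\mu\ell^+}{C}\ge\frac{\lambda_r\ell}{Cy(\ell^+)}\ge\frac{\lambda_1\ell}{CK}.
\]
So the event $\mathcal E$ of Lemma \ref{moment}, with $\lambda_1b=CK/\ell$, has probability at least $1-C/\ell$. Since $K<\ell^2$, that lemma gives $\E[(\theta^*)^2\one_{\mathcal E}]\le C\sqrt K$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof from Section \ref{s4}}\label{a4}
\begin{proof}[Proof of Theorem \ref{lower}]
Write $\ell=\ell_0$ and set
\[
\beta=\theta^2/C_1,\qquad \Lambda=C_2/\beta^2,\qquad \epsilon=\Lambda/\kappa,\qquad p=\ell+\lfloor\beta\ell\rfloor .
\]
The large constants $C_1$ and $C_2$ depend only on $\hg$ and are chosen below. Until then, generic constants do not depend on them. We require from the start that $\beta\le\frac12\min\{1,\hg^{-1}-1\}$, so that $\ell^+-p\ge\ell/C$. The constant in the statement is chosen last. It ensures that $\beta\ell\ge1$ and that $\epsilon=C_1^2C_2/(\theta^4\kappa)$ is as small as needed.

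Multiplying $F$ by a constant and $\mu$ by its square does not change the iterates, so we may assume $\mu\le\lambda=\epsilon\le1$. Let $r=p+4\ell^++1$ and
\[
J=H^{1/2}V^T,\qquad H=\diag(\Lambda I_p,\ I_{4\ell^+},\ \epsilon),\qquad x_0=Ve_r,
\]
where $V\in\R^{n\times r}$ has orthonormal columns. We split $u=(u_1,u_2,u_3)$ and $g=(g_1,g_2,g_3)$ according to the blocks of $H$, and likewise split $S$ into $S_1$, $S_2$ and $z_r^T$. Let
\[
v=(u_1,u_2,0),\qquad h=S_2^Tg_2+g_3z_r,\qquad B=S_2^TS_2+\epsilon z_rz_r^T+\nu I .
\]
Then $A=\Lambda S_1^TS_1+B$, $g_2=u_2$ and $g_3=\sqrt\epsilon\,u_3$. Let $Q$ be the orthogonal projector onto $\ker S_1$.

\emph{Typical sketches.} Consider an iteration of size $\ell$ or $\ell^+$. Given the past, the following properties hold with probability at least $1-Ce^{-\beta^2\ell/C}$:
\begin{align}
&\|S\|\le C\sqrt\ell,\quad \|B\|\le C\ell,\quad S_2^TS_2\succeq(\ell/C)I&&\text{for both sizes},\label{E1}\\
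&S_1S_1^T\succeq(\ell/C)I,\quad \|QS_2^Tu_2\|^2\ge\ell\|u_2\|^2/C&&\text{for size }\ell^+,\label{E2}\\
&S_1^TS_1\succeq(\beta^2\ell/C)I,\quad h^T(S_1^TS_1)^{-1}h\ge g_3^2/(8\beta)&&\text{for size }\ell.\label{E3}
\end{align}
The matrix inequalities follow from (P1). Further, $\|QS_2^Tu_2\|^2\sim\|u_2\|^2\chi^2_{\ell^+-p}$. For the last inequality, $\|h\|^2\sim(\|g_2\|^2+g_3^2)\chi_\ell^2$, and the ratio in (P2) has $\lfloor\beta\ell\rfloor+1\le2\beta\ell$ degrees of freedom. We now derive three consequences of \eqref{E1}--\eqref{E3}.

\emph{The last component moves slowly.} By \eqref{E1}, $\|Pe_r\|^2\le P_{rr}=\epsilon z_r^TA^{-1}z_r\le C_3^2\epsilon$ for some constant $C_3$. Since $u'=(I-P)(v+u_3e_r)$, for both sizes we have
\begin{equation}\label{slow}
\|v'\|\le\|(I-P)v\|+C_3|g_3|,\qquad |g_3'-g_3|\le\epsilon\big(C_3\|v\|+C_3^2|g_3|\big).
\end{equation}

\emph{A step of size $\ell$ inflates the gradient.} By \eqref{step}, $S_1^Tg_1'+h+Bw=0$ and $\Lambda S_1w=g_1'-g_1$. We multiply the first identity by $(S_1^TS_1)^{-1/2}$ and use \eqref{E1} and \eqref{E3}. If $C_2$ is large enough, this gives
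\begin{equation}\label{up}
\frac{|g_3|}{\sqrt{8\beta}}\le\|g_1'\|+\frac{C}{\Lambda\beta^2}\|g_1'-g_1\|\le2\|g'\|+\|g\| .
\end{equation}

\emph{A step of size $\ell^+$ removes the inflation.} We claim that, for some $q\in(0,1)$ depending only on $\hg$,
\begin{equation}\label{down}
\|g'\|\le C\big(\|v\|+\|v'\|+|g_3'|\big),\qquad \|(I-P)v\|\le(1-q)\|v\| .
\end{equation}
Since $S_2w=u_2'-u_2$, we have $\|w\|\le C(\|v\|+\|v'\|)/\sqrt\ell$. The first inequality then follows from $S_1^Tg_1'=-S_2^Tg_2'-g_3'z_r-\nu w$, together with \eqref{E1} and \eqref{E2}.

For the second inequality it suffices to show that $v^TPv\ge\|v\|^2/C$. We use
\[
v^TPv\ge(v^TH^{1/2}Sd)^2/d^TAd\qquad\text{for all }d\ne0 .
\]
If $\|u_2\|\ge\|u_1\|$ and $v\neq0$, take $d=QS_2^Tu_2$. The right-hand side is $\|d\|^4/d^TBd\ge\|u_2\|^2/C$. If $\|u_1\|>\|u_2\|$, take $d=\Lambda^{-1/2}S_1^T(S_1S_1^T)^{-1}u_1$, so that $\|d\|\le C\|u_1\|/\sqrt{\Lambda\ell}$. Then
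\[
v^TH^{1/2}Sd\ge(1-C/\sqrt\Lambda)\|u_1\|^2,\qquad d^TAd\le(1+C/\Lambda)\|u_1\|^2 .
\]
For large $C_2$ we get $v^TPv\ge\|u_1\|^2/8$. This proves \eqref{down}, and we now fix $C_2$.

\emph{Induction.} Let $\phi=4C_3/q$ and $\eta=\epsilon(2C_3\phi+C_3^2)$. We may assume $\eta\le q/4$. We show that, as long as the sketches are typical,
\begin{equation}\label{inv}
\ell_k=\ell,\qquad\|v\|\le\phi|g_3|,\qquad\|g\|\le C_4|g_3|\qquad\text{at every even }k,
\end{equation}
where $C_4\ge1$ is defined below. This is true for $k=0$, where $v=0$. Suppose that it is true for $k$, and mark the next two iterates by one and two primes. By \eqref{slow},
\[
|g_3'/g_3-1|\le\eta,\qquad \|v'\|\le(\phi+C_3)|g_3|\le2\phi|g_3'| .
\]
If the next step has size $\ell^+$, then \eqref{slow} and \eqref{down} give $|g_3''/g_3'-1|\le\eta$ and
\[
\|v''\|\le\frac{(1-q)\phi+2C_3}{(1-\eta)^2}|g_3''|=\frac{1-q/2}{(1-\eta)^2}\,\phi|g_3''|\le\phi|g_3''| .
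\]
They also give $\|g''\|\le C(4\phi+1)|g_3''|$. We let $C_4$ be the constant in this bound, which does not depend on $C_1$. We then choose $C_1\ge200C_4^2$, so that $1/\sqrt{8\beta}\ge5C_4/\theta$.

By \eqref{up} and \eqref{inv}, $\|g'\|\ge2C_4|g_3|/\theta$. Hence $\theta_k^*\ge2/\theta>1$, and the next size is indeed $\ell^+$. Moreover,
\[
\theta_{k+1}^*=\|g''\|/\|g'\|\le\theta(1+\eta)^2/2<\theta ,
\]
so $\ell_{k+2}=\lfloor\hg\ell^+\rfloor=\ell$. This proves \eqref{inv} and (i).

At every iteration $|g_3|$ is multiplied by at least $1-\eta>e^{-2\eta}$. Also $G_k\ge|g_3|$ and $\Delta_k\ge g_3^2/(2\epsilon)$, with equality for $k=0$. Since $\eta\le C/(\theta^4\kappa)$, we obtain (ii), with strict inequalities for $k\ge1$. By the assumption on $\ell_0$ and a union bound, the sketches of iterations $0,\dots,N+1$ are all typical with probability at least $1-\delta/2$.

\emph{Hashing matrices.} Let the columns of $V$ be the normalized indicator vectors of $r$ disjoint sets of $\lfloor n/r\rfloor$ coordinates. For a 1-hashing matrix, the rows of $S$ are then independent. Each is a normalized sum of $\lfloor n/r\rfloor$ i.i.d. centered vectors with identity covariance. By the central limit theorem, $S$ converges in distribution to a standard Gaussian matrix as $n\to\infty$.

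Consider the recursion \eqref{step} with the prescribed sizes $\ell,\ell^+,\ell,\dots$ Since $\mu>0$, its iterates are continuous functions of the successive matrices $S$. So the inequalities for $\theta_k^*$ in (i), and the strict form of (ii) for $1\le k\le N$, define an open set of such sequences. Its Gaussian probability is at least $1-\delta/2$. By the portmanteau theorem, its probability under 1-hashing is at least $1-\delta$ for large $n$. On this set all steps are nonzero, hence accepted, and SLM selects the prescribed sizes.
\end{proof}

\end{document}
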